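# Exact Conditions for Strong Duality and Primal Convergence in Robust Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust constrained reinforcement learning (RL) seeks a policy with high worst-case reward that also meets its constraints in the worst case. Ma et al. (2025) showed by example that strong duality can fail, proposed a primal-only algorithm with a residual error proportional to the uncertainty diameter, and asked when strong duality holds. We answer this question for all finite discounted $(s,a)$-rectangular models. Strong duality holds for every choice of rewards if and only if each state's visitation probability factors into a function of the policy and a function of the worst-case kernel. Whenever this fails, the problem on disjoint copies of the model is NP-hard. We also determine how far primal-only methods can go beyond duality. A state-weighted rectified natural policy gradient method converges globally for all rewards if and only if the same factorization holds up to normalization. On this strictly larger class, we obtain an $\mathcal O(\epsilon^{-2})$ iteration complexity with no residual error. For small $p$-norm and contamination sets, both conditions fail whenever actions affect the dynamics, and both the duality gap and the residual error can be of the order of the radius.

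## 1 Introduction

An agent trained in a simulator must often respect safety or resource limits in an environment that differs from the simulator. Robust constrained Markov decision processes (MDPs) express this requirement by evaluating the objective and each constraint under its own worst-case transition kernel. Without uncertainty, the problem is a linear program in the occupancy measure and has no duality gap (Altman, 1999; Paternain et al., 2019). With uncertainty, different rewards are evaluated under different occupancy measures, and that argument no longer applies.

Ma et al. (2025) exhibited a two-state model with a positive duality gap. One example does not tell us whether the failure is rare or typical, or what causes it. Their paper closes with the following question.

> ***Q1:** For which models does strong duality hold in robust constrained RL?*

They also proposed Rectified Robust Policy Optimization (RRPO), which avoids dual variables by switching between objective steps and constraint steps. Its guarantee contains an additive $\mathcal O(c)$ term, where $c$ is the diameter of the uncertainty set. This leaves open how much is gained by giving up the dual.

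> ***Q2:** For which models can such a primal-only method reach the true optimum?*

We answer both questions by necessary and sufficient conditions. We fix the dynamics and let the rewards and thresholds vary, as the classical duality theorem does. Our contributions are as follows.

1. **Characterization of Strong Duality.** In Section 3, we prove that the gap vanishes for all rewards exactly when the model is *separable*. Every other model has a gap on an open set of one-constraint problems. The same condition separates polynomial-time solvability from NP-hardness on disjoint copies of the model.

2. **Characterization of Primal Convergence.** In Section 4, we prove that some state weighting of the rectified update converges for all rewards exactly when the model has *product form*. We give explicit weights that attain an $\mathcal O(\epsilon^{-2})$ rate on this whole class. Under an exploration condition, product form is also equivalent to the absence of suboptimal local maxima.

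3. **Consequences for Standard Uncertainty Sets.** In Section 5, we show that for the usual full-dimensional sets, strong duality for all rewards requires that actions have no effect on the dynamics. For $p$-norm and contamination sets, we prove $\Omega(c)$ lower bounds on the gap and on the residual error, whatever the weighting.

| Model | Zero gap for all rewards | Some weighting converges for all rewards |
|---|---|---|
| Separable | Yes | Yes |
| Product form, not separable | No | Yes |
| All others | No | No |

### 1.1 Related Work

**Duality in Robust Constrained RL.** Wang et al. (2022) observed that the convexity behind the classical proof is lost under uncertainty, and Ma et al. (2025) gave the counterexample. Zhang et al. (2024) recover duality by enlarging the policy class to mixtures. Ganguly and Ghosh (2025) show that history-dependent policies can outperform Markov ones. We keep the stationary policies of Ma et al. To our knowledge, no necessary and sufficient condition was known for this class.

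**Algorithms and Hardness.** RRPO builds on CRPO (Xu et al., 2021), which follows the switching method of Polyak (1967). Ganguly et al. (2025) state an $\mathcal O(\epsilon^{-2})$ bound assuming, among other things, that one policy solves their surrogate problem from every initial state.

The closest recent work is Kitamura et al. (2026). They refute the general subgradient dominance claim used by Kitamura et al. (2025), prove NP-hardness on specially built rectangular instances, and give two sufficient conditions for an $\mathcal O(\epsilon^{-4})$ rate. Those conditions require the worst-case models to share a kernel or a dominating action-value function. Our condition lets the worst-case kernels of the objective and the constraints conflict, and it is also necessary. Our hardness result applies to copies of every non-separable model.

**Related Ideas.** Grand-Clément et al. (2024) characterize the uncertainty sets that admit dynamic programming for all rewards. We ask the analogous question for duality. Fatkhullin et al. (2025) solve constrained problems that become convex under one common change of variables, and prove hardness when the changes of variables differ. Our proofs use potential-based reward shaping (Ng et al., 1999), the policy-mixing formula behind Kuhn's theorem (Kuhn, 1953), and the statewise regret analysis of Even-Dar et al. (2009). The term "product form" comes from queueing theory (Kelly, 1979).

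## 2 Preliminaries and Problem Formulation

### 2.1 Robust MDPs

A *model* is a tuple $\mathcal M=(\mathcal S,\mathcal A,\mathcal P,\gamma,\mu)$. The state and action spaces are finite, with $|\mathcal S|,|\mathcal A|\ge2$. The discount factor is $\gamma\in(0,1)$, and $\mu$ is the initial distribution. The uncertainty set is $\mathcal P=\times_{s,a}\mathcal P_{s,a}$, where each $\mathcal P_{s,a}\subseteq\Delta(\mathcal S)$ is nonempty, compact and convex.

We write $H=1/(1-\gamma)$, $\Pi$ for the set of stationary randomized policies, and $\bar\pi$ for the uniform policy. For $P\in\mathcal P$, let $P^\pi$ be the induced state transition matrix, and define
$$
d^{\pi,P}=(1-\gamma)\mu^\top(I-\gamma P^\pi)^{-1},\qquad d^{\pi,P}(s,a)=d^{\pi,P}(s)\pi(a|s).
$$
A state $s$ is *reachable under $P$* if $d^{\bar\pi,P}(s)>0$. In that case every full-support policy visits $s$ with positive probability, and otherwise no policy does.

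For a reward $r:\mathcal S\times\mathcal A\to\mathbb R$, we use the normalized values
$$
J_r^P(\pi)=\sum_{s,a}d^{\pi,P}(s,a)r(s,a),\qquad J_r(\pi)=\min_{P\in\mathcal P}J^P_r(\pi).
$$
Let $\sigma_{s,a}(v)=\min_{p\in\mathcal P_{s,a}}p\cdot v$. A kernel $P\in\mathcal P$ *minimizes* $v$ if $P_{s,a}\cdot v=\sigma_{s,a}(v)$ for all $(s,a)$.

We use the following standard facts (Iyengar, 2005; Nilim and El Ghaoui, 2005). The robust value function is the unique solution of the $\gamma$-contractive equation
$$
V_r^\pi(s)=\sum_a\pi(a|s)Q_r^\pi(s,a),\qquad Q_r^\pi(s,a)=r(s,a)+\gamma\sigma_{s,a}(V_r^\pi).
$$
It is continuous in $\pi$ and satisfies $J_r(\pi)=(1-\gamma)\mu\cdot V^\pi_r$. Every kernel that minimizes $V_r^\pi$ attains $J_r(\pi)$.

### 2.2 Robust Constrained MDPs and Their Duality Gap

A *problem* on $\mathcal M$ consists of rewards $r_0,\dots,r_m$ and thresholds $b_1,\dots,b_m$. With $J_i=J_{r_i}$, its value is
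$$
\mathrm{OPT}=\max\{J_0(\pi):\ \pi\in\Pi,\ J_i(\pi)\ge b_i\text{ for }i=1,\dots,m\}.
$$
It is *strictly feasible* if some policy satisfies all constraints strictly. The duality gap of a feasible problem is
$$
\mathscr D=\inf_{\lambda\ge0}\max_{\pi\in\Pi}\Big[J_0(\pi)+\sum_{i=1}^m\lambda_i\big(J_i(\pi)-b_i\big)\Big]-\mathrm{OPT}\ \ge 0 .
$$
Our constructions use rewards in some interval $[-R,R]$. Applying $x\mapsto(x+R)/(2R)$ to all rewards and thresholds moves the rewards into $[0,1]$ and divides all value differences by $2R$.

### 2.3 Separable and Product-Form Models

Call $v\in\mathbb R^{\mathcal S}$ *regular* if exactly one kernel $P_v$ minimizes it, and call such a kernel *exposed*. Concave functions are differentiable almost everywhere, so almost every $v$ is regular. Let $\mathcal E$ be the closure of the set of exposed kernels. By taking limits, every $v$ is minimized by some kernel in $\mathcal E$. Hence
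$$
J_r(\pi)=\min_{P\in\mathcal E}J_r^P(\pi)\qquad\text{for all }r\text{ and }\pi.\tag{1}
$$

A nonnegative function on $\Pi\times\mathcal E$ *factorizes* if it equals $f(\pi)g(P)$ for some $f,g\ge0$. Equivalently, all its $2\times2$ minors vanish. Fix a state $z$ that maximizes $\mu$. Since $d^{\pi,P}(z)\ge\mu(z)/H>0$, we may define
$$
\rho^{\pi,P}(s)=d^{\pi,P}(s)/d^{\pi,P}(z).
$$

**Definition 2.1.** The model is *separable* if $d^{\pi,P}(s)$ factorizes for every $s$. It has *product form* if $\rho^{\pi,P}(s)$ factorizes for every $s$.

In other words, for $\pi\in\Pi$ and $P\in\mathcal E$, the two conditions are
$$
d^{\pi,P}(s)=f_s(\pi)g_s(P)\qquad\text{and}\qquad d^{\pi,P}(s)=\frac{f_s(\pi)g_s(P)}{\sum_{s'}f_{s'}(\pi)g_{s'}(P)} .
$$
The first implies the second, and neither depends on the choice of $z$. Throughout, $a_0$ and $a_1$ denote two fixed distinct actions.

## 3 Strong Duality Holds Exactly on Separable Models

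**Theorem 3.1.** For every model, the following are equivalent.

- **(a)** The model is separable.
- **(b)** For all $\pi,\pi'\in\Pi$ and $t\in(0,1)$, some $\pi_t\in\Pi$ satisfies $J_r(\pi_t)\ge(1-t)J_r(\pi)+tJ_r(\pi')$ for all rewards $r$ simultaneously.
- **(c)** Every feasible problem has zero duality gap.
- **(d)** Every strictly feasible problem with one constraint has zero duality gap.

If the model is not separable, then the strictly feasible problems $(r_0,r_1,b_1)$ with a positive gap contain a nonempty open set.

We outline the construction here. The full proof is in Appendix B.

### 3.1 Construction of a Gap on an Arbitrary Non-Separable Model

The first step fixes the adversary's choice. If $v$ is regular and $K$ is large, then the shaped reward
$$
r(s,a)=u(s,a)+K\big(v(s)-\gamma\sigma_{s,a}(v)\big)
$$
makes any deviation from $P_v$ costly for the adversary. Up to a constant, the robust value of $r$ is then uniformly close to the ordinary value of $u$ under $P_v$. We can therefore assign any exposed kernel $P_0$ to the objective and any other exposed kernel $P_1$ to the constraint.

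The second step puts the two rewards in conflict at a single state $s$:
$$
L_0(\pi)=d^{\pi,P_0}(s)\big(\pi(a_1|s)-x^\circ\big),\qquad L_1(\pi)=-d^{\pi,P_1}(s)\big(\pi(a_1|s)-x^\circ\big).\tag{2}
$$
No stationary policy makes both quantities positive. If the ratio of the two visitation probabilities depends on the policy, however, an average over two policies does. The dual value is at least as large as the value of this average, which produces a gap.

### 3.2 The Same Condition Decides Tractability

Let $\mathcal M^{\oplus n}$ consist of $n$ disjoint copies of $\mathcal M$, with the initial copy chosen uniformly. Rewards may differ between copies.

**Theorem 3.2.** Fix a model $\mathcal M$, and consider problems on $\mathcal M^{\oplus n}$ with $m$ constraints, rational data and rewards in $[0,1]$.

- **(a)** Suppose $\mathcal M$ is separable. For every feasible problem, an $\epsilon$-optimal policy with violation at most $\epsilon$ can be found using $\mathrm{poly}(n,m,1/\epsilon)$ elementary operations and lexicographic linear minimizations over the sets $\mathcal P_{s,a}$.
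- **(b)** Suppose $\mathcal M$ is not separable. For some $\kappa>0$, it is NP-hard to distinguish feasible problems from those in which every policy violates some constraint by more than $\kappa/n$.

## 4 Primal Methods Succeed Exactly on Product-Form Models

### 4.1 Algorithm Design

We study rectified natural policy gradient methods whose step is weighted state by state. A *weight rule* is a continuous map $\omega:\Pi\times\mathcal E\to\mathbb R_{\ge0}^{\mathcal S}$ such that $\omega_s(\pi,P)>0$ whenever $s$ is reachable under $P$. It may depend on the model in any way, but not on the rewards. In this section, rewards lie in $[0,1]$.

> **Algorithm 1: Weighted Rectified Policy Optimization**
>
> **Input:** a weight rule $\omega$, a full-support policy $\pi_1$, a step size $\eta$, a tolerance $\delta$ and an accuracy $\epsilon_{\rm ev}\ge 0$.
>
> For $t=1,\dots,T$:
>
> 1. For each $i$, compute $\hat V_i\in[0,H]^{\mathcal S}$ with $\|\hat V_i-V_{r_i}^{\pi_t}\|_\infty\le\epsilon_{\rm ev}$. Set $\hat J_i=(1-\gamma)\mu\cdot\hat V_i$.
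> 2. If $\hat J_i<b_i-\delta$ for some $i\ge1$, let $i_t$ be such an index. Otherwise set $i_t=0$ and record $\pi_t$.
> 3. Choose $P_t\in\mathcal E$ that minimizes $\hat V_{i_t}$. Set $\hat Q_t(s,a)=r_{i_t}(s,a)+\gamma\sigma_{s,a}(\hat V_{i_t})$.
> 4. Update $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(\eta\,\omega_s(\pi_t,P_t)\hat Q_t(s,a)\big)$.
>
> **Return** the recorded policy with the largest $\hat J_0$.

The rule $\omega\equiv1$ gives robust CRPO. RRPO uses the same updates but skips some objective steps. Lexicographic tie-breaking in Step 3 always yields a kernel in $\mathcal E$ (Lemma A.4).

### 4.2 Handling Uncertainty

An unweighted step ignores the fact that a state may be visited more often under the objective's worst case than under a constraint's worst case. We correct for this with the *balanced rule*
$$
\omega^\star_s(P)=\frac{d^{\bar\pi,P}(s)}{\nu(s)},\qquad \nu(s)=\max_{P'\in\mathcal E}d^{\bar\pi,P'}(s),
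$$
where $\omega_s^\star=0$ if $\nu(s)=0$. By (1), each $\nu(s)$ is obtained from one robust evaluation of $\bar\pi$.

Let $\omega_{\min}$ be the minimum of $\omega^\star_s(P)$ over $P\in\mathcal E$ and states with $\nu(s)>0$, and set
$$
C=\min\{H^2|\mathcal S|^3,\ 1/\omega_{\min}\}.
$$
In the absence of uncertainty, $C=1$.

### 4.3 Global Convergence Guarantees

**Theorem 4.1.** Consider a feasible problem on a product-form model, and let $\ell=\log(1/\min_{s,a}\pi_1(a|s))$. Run Algorithm 1 with the balanced rule and
$$
\epsilon_{\rm ev}\le\frac\delta4,\qquad 0<\eta\le\frac{2\delta}{H^2C},\qquad T\ge\frac{4C\ell}{\eta\delta}.
$$
Then the output satisfies $J_0\ge\mathrm{OPT}-2\delta$ and $J_i\ge b_i-2\delta$ for all $i\ge1$. In particular, starting from the uniform policy with the largest allowed step size, $\lceil2H^2C^2\log|\mathcal A|/\delta^2\rceil$ iterations suffice.

This bound needs no exploration assumption, no Slater condition and no restriction on the uncertainty diameter. The next theorem shows that the class of models cannot be enlarged.

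**Definition 4.2.** A weight rule is *exact* on a model if the following holds for every feasible problem, every full-support $\pi_1$ and every $\delta>0$. For all sufficiently small $\eta>0$, Algorithm 1 with $\epsilon_{\rm ev}=0$ eventually visits a policy with $J_0\ge\mathrm{OPT}-2\delta$ and $J_i\ge b_i-2\delta$ for all $i\ge1$.

**Theorem 4.3.** For every model, the following are equivalent.

- **(a)** The model has product form.
- **(b)** The balanced rule is exact.
- **(c)** Some weight rule is exact.

Suppose also that $d^{\pi,P}(s)>0$ for all $s$, $\pi$ and $P\in\mathcal E$, as happens when $\mu$ has full support. Then these conditions are equivalent to:

- **(d)** In every problem, each local maximizer of $J_0$ on the feasible set is a global maximizer.

When (a) fails, the failures of (c) and (d) occur on strictly feasible problems with one constraint.

**Theorem 4.4.** The unweighted rule $\omega\equiv1$ is exact if and only if $\mathcal P_{s,a}$ is a singleton for every action $a$ and every state $s$ that is reachable under some kernel in $\mathcal P$. The negative direction also applies to RRPO.

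The proofs are in Appendix C.

### 4.4 Discussion

Both characterizations come from the way policies can be mixed. In a product-form model, any two policies are joined by a family of policies whose occupancy measures lie on a straight segment under every kernel in $\mathcal E$ (Lemma A.3). This suffices for a primal method, which only needs a direction of improvement. Duality also requires the position along the segment to be the same for all kernels, and separability provides this.

Thus the models on which these primal methods gain over duality are exactly those that have product form but are not separable. Even there, Theorem 4.4 shows that the weights are needed.

## 5 Standard Uncertainty Sets and Examples

### 5.1 Standard Uncertainty Sets

Let $\mathcal Z=\{w\in\mathbb R^{\mathcal S}:\sum_sw(s)=0\}$. Call $\mathcal P$ *spanning* if, for every state $s$, the differences $p-p'$ with $p,p'\in\mathcal P_{s',a}$, $s'\ne s$ and $a\in\mathcal A$ span $\mathcal Z$. This holds whenever all sets $\mathcal P_{s,a}$ have nonempty interior in the simplex. It covers total variation, $p$-norm, Wasserstein and contamination sets of any positive radius. It also covers KL and $\chi^2$ balls around a positive nominal kernel.

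Call a model *uncontrolled* if $\mathcal P_{s,a}$ does not depend on $a$ at any state.

**Theorem 5.1.** Suppose that $\mathcal P$ is spanning and that every state is reachable under every $P\in\mathcal P$.

- **(a)** The model is separable if and only if it is uncontrolled.
- **(b)** Unless the model is uncontrolled, it has product form only for a Lebesgue-null set of initial distributions.
- **(c)** If all sets $\mathcal P_{s,a}$ are translates of one set, then the model has product form if and only if it is uncontrolled.

The failure is of first order in the radius.

**Theorem 5.2.** Let $P^{\rm nom}$ be a kernel under which every state is reachable, and suppose that $P^{\rm nom}_{s,a}\ne P^{\rm nom}_{s,a'}$ for some $s,a,a'$. Let $U\subset\mathcal Z$ be compact and convex with nonempty interior in $\mathcal Z$. For small $c>0$, let $\mathcal M_c$ have the uncertainty sets
$$
\mathcal P_{s,a}=N^c_{s,a}+cU\subseteq\Delta(\mathcal S),\qquad\text{where }N^c\to P^{\rm nom}\text{ as }c\to0.
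$$
There are $\kappa,c_0>0$ such that the following hold for every $c\in(0,c_0)$.

- **(a)** Some strictly feasible one-constraint problem on $\mathcal M_c$ with rewards in $[0,1]$ has $\mathscr D\ge\kappa c$.
- **(b)** For every weight rule, there are a strictly feasible one-constraint problem with rewards in $[0,1]$ and a nonempty open set of initial policies with the following property. With exact evaluation and sufficiently small $\delta$ and $\eta$, every iterate of Algorithm 1 satisfies $J_0\le\mathrm{OPT}-\kappa c$.

The hypotheses include $p$-norm balls around a positive nominal kernel and the contamination sets $(1-c)P^{\rm nom}_{s,a}+c\Delta(\mathcal S)$. A residual error of order $c$, as in the guarantee of Ma et al. (2025), therefore occurs around every such nominal model. The proofs are in Appendix D.

### 5.2 Renewal Models

Suppose that $\mu$ is concentrated on $z$ and that the states form a tree rooted at $z$. Each state $s\ne z$ can be entered only from its parent $s^-$, and only under one action $a_s$. All other transitions return to $z$. Then
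$$
\rho^{\pi,P}(s)=\gamma\,\rho^{\pi,P}(s^-)\,\pi(a_s|s^-)\,P(s|s^-,a_s).
$$
By induction, the model has product form for uncertainty sets of any size that respect this structure. Equipment replacement with uncertain age-dependent failure rates is one example, and Theorem 4.1 solves it with any number of robust constraints. If all excursions from $z$ have the same length, then $d^{\pi,P}(z)$ is constant and the model is separable.

### 5.3 The Two-State Model of Ma et al.

In this model, state $s_1$ always moves to $s_0$. At $s_0$, action $a_0$ stays, and action $a_1$ moves to $s_1$ with an uncertain probability $1-p$. Writing $x=\pi(a_1|s_0)$, we have
$$
\frac{d^{\pi,P}(s_1)}{d^{\pi,P}(s_0)}=\frac{(1-\gamma)\mu(s_1)+\gamma x(1-p)}{(1-\gamma)\mu(s_0)+\gamma}.
$$
When $\mu(s_1)=0$, this ratio factorizes, but $d^{\pi,P}(s_0)=1/(1+\gamma x(1-p))$ does not. The model therefore has duality gaps, yet the balanced rule solves every problem on it.

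When $\mu$ has full support, the ratio no longer factorizes. Randomizing the initial state thus ensures exploration but destroys product form, and strict suboptimal local maxima appear.

## 6 Conclusion

We characterized strong duality and the global convergence of weighted rectified methods by two factorization properties of the state visitation distribution. The first property also separates tractable from NP-hard families of copies. The second contains the renewal models, on which a reweighted update removes the residual error. Standard uncertainty sets typically satisfy neither.

These statements quantify over all rewards, so an individual problem on a non-separable model may still have zero gap. The non-convergence results concern an open set of initial policies, which need not contain the uniform policy. The corresponding classification for $s$-rectangular sets remains open.

## Appendix A: Supporting Lemmas

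The occupancy measure $d^{\pi,P}$ is the unique $x$ that satisfies $x(s,a)=\pi(a|s)\sum_{a'}x(s,a')$ and the flow equation
$$
\sum_ax(s',a)=(1-\gamma)\mu(s')+\gamma\sum_{s,a}x(s,a)P(s'|s,a)\qquad\text{for all }s'.\tag{3}
$$

**Lemma A.1.** For every $W\in\mathbb R^{\mathcal S}$,
$$
J_r^P(\pi)=(1-\gamma)\mu\cdot W+\sum_{s,a}d^{\pi,P}(s,a)\big[r(s,a)+\gamma P_{s,a}\cdot W-W(s)\big].
$$

*Proof.* Take the inner product of (3) with $W$. ∎

Adding a constant to $v$ does not change its minimizers. We therefore normalize regular vectors so that $\mu\cdot v=0$.

**Lemma A.2 (Fixing the adversary).** Let $v$ be regular, $P=P_v$, $\|u\|_\infty\le B$ and $K>0$. Define
$$
r(s,a)=u(s,a)+K\big(v(s)-\gamma\sigma_{s,a}(v)\big),
$$
$$
e_K=\max_{s,a}\max_{p\in\mathcal P_{s,a}}\big\{HB\|p-P_{s,a}\|_1-K(p-P_{s,a})\cdot v\big\}\ \ge0.
$$
Then $e_K\to0$ as $K\to\infty$, and the following hold.

- **(i)** For every $\pi$, $J_u^P(\pi)-e_K\le J_r(\pi)\le J_u^P(\pi)$.
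- **(ii)** For every $\pi$, $J_r(\pi)\ge\min_{P'\in\mathcal P}J_u^{P'}(\pi)$.
- **(iii)** If $\sum_a\pi(a|s)u(s,a)=0$ for all $s$, then $V_r^\pi=Kv$ and $Q_r^\pi(s,a)=Kv(s)+u(s,a)$.

*Proof.* Fix $t>0$. On the compact set where $\|p-P_{s,a}\|_1\ge t$, regularity bounds $(p-P_{s,a})\cdot v$ away from zero. Hence $e_K\le HBt$ for large $K$, and so $e_K\to0$.

Let $W$ be the ordinary value function of $u$ under $(\pi,P)$, so that $\|W\|_\infty\le HB$. Apply Lemma A.1 to a kernel $P'$ and the vector $W+Kv$. The terms $u(s,a)+\gamma P_{s,a}\cdot W-W(s)$ average to zero under $\pi(\cdot|s)$, which leaves
$$
J_r^{P'}(\pi)=J_u^P(\pi)+\gamma\sum_{s,a}d^{\pi,P'}(s,a)\,(P'_{s,a}-P_{s,a})\cdot(W+Kv).
$$
The last term is at least $-e_K$, and it is zero when $P'=P$. This proves (i).

Lemma A.1 with the vector $Kv$ gives
$$
J_r^{P'}(\pi)=J_u^{P'}(\pi)+\gamma K\sum_{s,a}d^{\pi,P'}(s,a)(P'_{s,a}-P_{s,a})\cdot v\ \ge\ J_u^{P'}(\pi),
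$$
which proves (ii). For (iii), substitute $Kv$ into the robust Bellman equation. ∎

**Lemma A.3 (Simultaneous mixing).** Suppose that $d^{\pi,P}(s)=h(\pi,P)f_s(\pi)g_s(P)$ on $\Pi\times\mathcal E$, with $h>0$ and $f_s,g_s\ge0$. For $t\in(0,1)$, define
$$
\pi_t(a|s)=\frac{(1-t)f_s(\pi)\pi(a|s)+tf_s(\pi')\pi'(a|s)}{(1-t)f_s(\pi)+tf_s(\pi')},
$$
with an arbitrary choice where the denominator vanishes. Then for every $P\in\mathcal E$, the state-action measures satisfy
$$
d^{\pi_t,P}=(1-t_P)d^{\pi,P}+t_Pd^{\pi',P},\qquad t_P=\frac{t\,h(\pi,P)}{t\,h(\pi,P)+(1-t)h(\pi',P)}.
$$

*Proof.* The right-hand side satisfies (3). Its $(s,a)$ entry equals the numerator of $\pi_t(a|s)$ times a factor that does not depend on $a$. It is therefore the occupancy measure of $\pi_t$. ∎

**Lemma A.4 (Tie-breaking).** Fix $v$, and let $P_{s,a}$ be the lexicographically first minimizer of $p\cdot v$ over $\mathcal P_{s,a}$. Then $P\in\mathcal E$.

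*Proof.* The point $x=\sum_{s,a}P_{s,a}$ is the lexicographically first minimizer over the Minkowski sum $\sum_{s,a}\mathcal P_{s,a}$. It is an extreme point of that sum and has only one decomposition into summands. By Straszewicz's theorem (Rockafellar, 1970, Theorem 18.6), $x$ is a limit of exposed points of the sum. A vector that exposes a point of the sum exposes a point of each summand, so it is regular. Any limit point of the corresponding exposed kernels decomposes $x$, and hence equals $P$. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 3.1

**(a) implies (b).** Apply Lemma A.3 with $h\equiv1$, so that $t_P=t$. Then minimize over $P\in\mathcal E$ and use (1).

**(b) implies (c).** The set
$$
\mathcal Y=\{y\in\mathbb R^{m+1}:y\le(J_0(\pi),\dots,J_m(\pi))\text{ for some }\pi\}
$$
is closed by compactness and convex by (b). For $\epsilon>0$, it contains $(\mathrm{OPT},b)$ but not $(\mathrm{OPT}+\epsilon,b)$. Strict separation gives $\lambda$ with
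$$
\lambda\cdot(\mathrm{OPT}+\epsilon,b)>\sup_{y\in\mathcal Y}\lambda\cdot y.
$$
Since $\mathcal Y$ is closed downward, $\lambda\ge0$. Since it contains $(\mathrm{OPT},b)$, we have $\lambda_0>0$. Dividing by $\lambda_0$ shows that $\mathscr D\le\epsilon$.

**(c) implies (d).** This is immediate.

**(d) implies (a).** Suppose that the model is not separable. Then there are a state $s$, policies $\pi^\pm$ and kernels $P_0,P_1\in\mathcal E$ such that
$$
D:=\alpha^+\beta^--\alpha^-\beta^+\ne0,\qquad\text{where }\alpha^\pm=d^{\pi^\pm,P_0}(s),\quad\beta^\pm=d^{\pi^\pm,P_1}(s).
$$
By continuity, we may assume that both kernels are exposed and that the numbers $x^\pm=\pi^\pm(a_1|s)$ differ. Label the policies so that $x^+>x^-$, and then label the kernels so that $D>0$.

Let $x^\circ=(x^++x^-)/2$, and define
$$
u_0(s',a)=-u_1(s',a)=\mathbf 1\{s'=s\}\big(\mathbf 1\{a=a_1\}-x^\circ\big).
$$
Then $L_i:=J_{u_i}^{P_i}$ is given by (2), so $L_0$ and $L_1$ are never both positive. Put $\Sigma=\alpha^++\alpha^-+\beta^++\beta^-$ and $w^\pm=(\alpha^\mp+\beta^\mp)/\Sigma$. Direct substitution gives
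$$
w^+L_i(\pi^+)+w^-L_i(\pi^-)=\kappa_{\rm gap}:=\frac{(x^+-x^-)D}{2\Sigma}>0,\qquad i=0,1.\tag{4}
$$

Consider any problem that satisfies
$$
\max_\pi|J_i(\pi)-L_i(\pi)|<\kappa_{\rm gap}/3\quad(i=0,1),\qquad \kappa_{\rm gap}/3<b_1<2\kappa_{\rm gap}/3.
$$
Such problems exist by Lemma A.2(i). They form an open set, because $J_r$ is $1$-Lipschitz in $r$. Each of them has the following three properties.

- It is strictly feasible. Indeed, $L_1(\pi^+)\le0$ and (4) give $L_1(\pi^-)\ge\kappa_{\rm gap}$, so $J_1(\pi^-)>b_1$.
- Every feasible policy has $L_1>0$, and hence $L_0\le0$. Thus $\mathrm{OPT}<\kappa_{\rm gap}/3$.
- The $w^\pm$-averages of $J_0$ and $J_1$ both exceed $2\kappa_{\rm gap}/3$. For every $\lambda\ge0$, one of $\pi^\pm$ therefore has Lagrangian value above $2\kappa_{\rm gap}/3$.

Hence $\mathscr D\ge\kappa_{\rm gap}/3$. ∎

### B.2 Proof of Theorem 3.2

**Part (a).** The exposed kernels of $\mathcal M^{\oplus n}$ are the tuples of exposed kernels of $\mathcal M$. Its visitation probabilities are those of the copies, divided by $n$. Hence $\mathcal M^{\oplus n}$ is separable. Apply Theorem 4.1 and Lemma A.4, evaluating policies by robust value iteration.

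**Part (b).** We reduce from 3-SAT with three distinct literals per clause. All constants below depend only on $\mathcal M$.

*Step 1: Two truth values.* Let $Y=\{(L_0(\pi),L_1(\pi)):\pi\in\Pi\}$, with $L_i$ as in Appendix B.1. This compact set misses the open positive quadrant. By (4), its convex hull meets that quadrant.

Let $y^*$ maximize $\min(y_0,y_1)$ over $\operatorname{conv}Y$, with value $t^*>0$. Separating $\operatorname{conv}Y$ from $\{y:y_0,y_1>t^*\}$ gives $\lambda\ge0$ with $\lambda_0+\lambda_1=1$ and $\lambda\cdot y\le t^*=\lambda\cdot y^*$ on $Y$. Thus $y^*$ is a convex combination of points of $Y$ on the line $\lambda\cdot y=t^*$, but $y^*\notin Y$.

Let $y^+$ and $y^-$ be the nearest points of $Y$ on this line, one on each side of $y^*$. Each has a nonpositive coordinate, while $y^*$ has none. We can therefore label them so that
$$
y_0^-\le0<y_0^+,\qquad y_1^+\le0<y_1^-.
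$$

*Step 2: Variables.* For $y,y'\in Y$ and $\zeta\ge0$, consider the system
$$
y_0,\,y_0'\in[y_0^--\zeta,\ y_0^++\zeta],\qquad y_i+y_i'\ge y_i^++y_i^--\zeta\quad(i=0,1).\tag{5}
$$
For $\zeta=0$, the last two inequalities force both points onto the line. The interval conditions then force each to be $y^+$ or $y^-$, and the last two inequalities rule out $y=y'$. The only solutions are therefore $(y^+,y^-)$ and $(y^-,y^+)$.

Put $G=y_0^+-y_0^->0$. By compactness, we can fix $\zeta\in(0,G/4)$ such that every solution of (5) is within $G/4$ of one of these two pairs in every coordinate.

*Step 3: Clauses.* Use one copy of $\mathcal M$ for each literal, and impose (5) on each pair of complementary literals. For each clause, require the $y_0$-coordinates of its three literals to sum to at least $y_0^++2y_0^--\zeta$.

A satisfying assignment solves the whole system even with $\zeta$ replaced by $0$: use $y^+$ for true literals and $y^-$ for false ones. Conversely, any solution defines a consistent assignment by Step 2. Three false literals contribute at most
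$$
3y_0^-+3G/4<y_0^++2y_0^--\zeta,
$$
so this assignment satisfies every clause.

*Step 4: Robust constraints.* Each inequality says that a sum of at most three terms $\pm L_i$, on distinct copies, is at least $\beta-\zeta$. Here $\beta$ comes from a fixed finite list. By Lemma A.2 and rounding, each $\pm L_i$ is uniformly within $\zeta/12$ of the robust value of a fixed rational reward.

Place these rewards on the relevant copies, and zero elsewhere. By rectangularity, the resulting robust value $J$ is the average of the robust values of the copies. Thus $nJ$ is within $\zeta/4$ of the intended sum.

Choose a rational $\beta'\in[\beta-\zeta/2,\beta-\zeta/4]$ and impose $J\ge\beta'/n$. A satisfiable formula gives a feasible problem. A policy with all violations at most $\zeta/(4n)$ makes each sum at least $\beta-\zeta$, so it yields a satisfying assignment. Rescaling the rewards into $[0,1]$ changes the violation bound by a constant factor. ∎

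## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4.1

Let $\pi^*$ be an optimal policy.

*Step 1: One state distribution for all kernels.* We claim that there are a probability vector $q$ and numbers $h(P)\in(0,C]$ such that
$$
d^{\pi^*,P}(s)=h(P)\,q_s\,\omega_s^\star(P)\qquad\text{for all }s\text{ and all }P\in\mathcal E.\tag{6}
$$
Write $\rho^{\pi,P}(s)=f_s(\pi)g_s(P)$. If $\nu(s)>0$, then $f_s(\bar\pi)>0$, and we set $\tilde q_s=\nu(s)f_s(\pi^*)/f_s(\bar\pi)$. Otherwise we set $\tilde q_s=0$. With $\tilde h(P)=d^{\pi^*,P}(z)/d^{\bar\pi,P}(z)$, we obtain
$$
d^{\pi^*,P}(s)=\tilde h(P)\,\tilde q_s\,\omega_s^\star(P).
$$
Since $\mu(z)\ge1/|\mathcal S|$, both $\tilde h$ and $1/\tilde h$ are at most $H|\mathcal S|$. Evaluating at a kernel with $\omega_s^\star(P)=1$ gives $\tilde q_s\le H|\mathcal S|$. Normalizing $\tilde q$ yields (6) with $h\le H^2|\mathcal S|^3$. Summing (6) over $s$ also gives $h\,\omega_{\min}\le1$. This proves the claim.

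*Step 2: Progress in every round.* Suppose that no recorded iterate has $\hat J_0\ge\mathrm{OPT}-\delta$. Since $\pi^*$ is feasible, every round then satisfies $J_{i_t}(\pi^*)-\hat J_{i_t}>\delta$.

By contraction, $|\hat V_{i_t}(s)-\langle\pi_t(\cdot|s),\hat Q_t(s,\cdot)\rangle|\le2\epsilon_{\rm ev}\le\delta/2$. Bound $J_{i_t}(\pi^*)$ by its value under $P_t$, and apply Lemma A.1 with $W=\hat V_{i_t}$. This gives
$$
\delta<\sum_sd^{\pi^*,P_t}(s)\big\langle\pi^*(\cdot|s)-\pi_t(\cdot|s),\hat Q_t(s,\cdot)\big\rangle+\frac\delta2 .
$$
By (6) and $h(P_t)\le C$,
$$
\frac\delta{2C}<\sum_sq_s\big\langle\pi^*(\cdot|s)-\pi_t(\cdot|s),\ \omega_s^\star(P_t)\hat Q_t(s,\cdot)\big\rangle.\tag{7}
$$

*Step 3: Regret.* At each state, the algorithm runs exponential weights with gains $\omega_s^\star(P_t)\hat Q_t(s,a)\in[0,H]$. Its regret against any fixed action distribution is at most $\ell/\eta+\eta TH^2/8$ (Cesa-Bianchi and Lugosi, 2006, Chapter 2). Since $q$ does not depend on $t$, summing (7) gives
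$$
\frac{T\delta}{2C}<\frac\ell\eta+\frac{\eta TH^2}8\le\frac\ell\eta+\frac{T\delta}{4C}.
$$
This contradicts the choice of $T$.

The output therefore has $\hat J_0\ge\mathrm{OPT}-\delta$ and $\hat J_i\ge b_i-\delta$ for all $i\ge1$. The bound $|\hat J_i-J_i|\le\delta$ completes the proof. ∎

### C.2 A Region That the Algorithm Cannot Leave

Let $\pi^\circ$ play $a_0$ and $a_1$ with probability $1/2$ each at $z$, and play $a_0$ at every other state. Call a state-action pair *unused* if $\pi^\circ$ gives it probability zero.

**Lemma C.1.** Fix a weight rule, a state $s\ne z$, exposed kernels $P_0,P_1$, and a full-support policy $\pi^\dagger$ with $x:=\pi^\dagger(a_1|z)\ne1/2$. Define
$$
\Omega_i=\frac{\omega_s(\pi^\circ,P_i)}{\omega_z(\pi^\circ,P_i)},\qquad \xi_i=\frac{\rho^{\pi^\dagger,P_i}(s)}{\Omega_i},\qquad \kappa_{\rm trap}=\frac{\mu(z)}H\Big|x-\frac12\Big|\frac{|\xi_1-\xi_0|}{\xi_0+\xi_1}.
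$$
Assume that $\Omega_0,\Omega_1>0$ and $\xi_0\ne\xi_1$.

Then there are a strictly feasible one-constraint problem, a nonempty open set $\mathcal R$ of full-support policies, and $\delta_0,\eta_0>0$ with the following properties. On $\mathcal R$, we have $J_0\le\mathrm{OPT}-\kappa_{\rm trap}/4$. With exact evaluation, any $\delta\in[0,\delta_0]$ and any step sizes $\eta_t\in[0,\eta_0]$, iterates started in $\mathcal R$ never leave it.

*Proof. Step 1: Rewards.* Let $y=\pi^\dagger(a_1|s)$, and set
$$
k=-\frac{2(x-1/2)}{y(\xi_0+\xi_1)},\qquad \varsigma_0=-\varsigma_1=\operatorname{sign}\big((x-\tfrac12)(\xi_1-\xi_0)\big),\qquad\tau=\frac{\kappa_{\rm trap}}4.
$$
For $i=0,1$, define
$$
u_i(s',a)=\varsigma_i\Big[\mathbf 1\{s'=z\}\big(\mathbf 1\{a=a_1\}-\tfrac12\big)+\frac k{\Omega_i}\mathbf 1\{(s',a)=(s,a_1)\}\Big]-\tau\mathbf 1\{(s',a)\text{ unused}\}.
$$
Write $L_i=J_{u_i}^{P_i}$. For both values of $i$,
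$$
\varsigma_i\big(x-\tfrac12+ky\xi_i\big)=\Big|x-\frac12\Big|\frac{|\xi_1-\xi_0|}{\xi_0+\xi_1}.
$$
Multiplying by $d^{\pi^\dagger,P_i}(z)\ge\mu(z)/H$ shows that $L_i(\pi^\dagger)\ge\kappa_{\rm trap}-\tau$.

Let $v_i$ be a regular vector that exposes $P_i$. Obtain $r_i$ from $u_i$ and $v_i$ by Lemma A.2, with $e_K\le\kappa_{\rm trap}/4$, and take $b_1=0$. Then $J_i(\pi^\dagger)\ge\kappa_{\rm trap}/2$ for both $i$. The problem is therefore strictly feasible, and $\mathrm{OPT}\ge\kappa_{\rm trap}/2$. Lemma A.2(iii) gives $V_{r_i}^{\pi^\circ}=Kv_i$, so $J_i(\pi^\circ)=0$.

*Step 2: Updates near $\pi^\circ$.* Use the logits $\theta(s',a)=\log(\pi(a|s')/\pi(a_0|s'))$. A step on reward $i$ adds $\eta_tG_i$ to $\theta$, where
$$
G_i(s',a)=\omega_{s'}(\pi,P)\big(Q_{r_i}^\pi(s',a)-Q_{r_i}^\pi(s',a_0)\big)
$$
and $P$ minimizes $V_{r_i}^\pi$. Since $v_i$ is regular, every such $P$ tends to $P_i$ as $\pi\to\pi^\circ$. By Lemma A.2(iii),
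$$
G_i(z,a_1)\to\varsigma_i\,\omega_z(\pi^\circ,P_i),\qquad G_i(s,a_1)-kG_i(z,a_1)\to-\tau\,\omega_s(\pi^\circ,P_i)<0.
$$
At every other unused pair, the difference of $Q$-values tends to $-\tau$.

Put $\phi=\varsigma_0\theta(z,a_1)$ and $\psi=\theta(s,a_1)-k\theta(z,a_1)$. There is a neighborhood $\mathcal N$ of $\pi^\circ$ on which:

- objective steps do not decrease $\phi$, and constraint steps do not increase it;
- neither kind of step increases $\psi$ or the logit of any other unused pair;
- $J_0\le\kappa_{\rm trap}/4$.

*Step 3: Invariance.* Define
$$
\mathcal R=\{\pi:\ |\phi|<2\beta,\ \ \psi<-\Lambda,\ \ \theta(s',a)<-\Lambda\text{ for all unused }(s',a)\ne(s,a_1)\}.
$$
Fix $\beta>0$ small enough that $\mathcal R\subseteq\mathcal N$ for all large $\Lambda$. On $\mathcal R$, unused actions have probability $\mathcal O(e^{-\Lambda})$. Hence, uniformly in $P'\in\mathcal P$,
$$
J_{u_1}^{P'}(\pi)=-\tfrac12d^{\pi,P'}(z)\tanh(\phi/2)+\mathcal O(e^{-\Lambda}).
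$$
By Lemma A.2(i) and (ii), $J_1(\pi)$ lies between two values of this form. Set $\delta_0=\mu(z)\tanh(\beta/2)/(4H)$ and take $\Lambda$ large. Then on $\mathcal R$,
$$
\phi\ge\beta\ \Rightarrow\ J_1<-\delta_0,\qquad\qquad\phi\le-\beta\ \Rightarrow\ J_1>0.
$$
The algorithm takes a constraint step in the first case and an objective step in the second.

Weights and $Q$-values are bounded, so we can choose $\eta_0$ such that one step changes $\phi$ by at most $\beta$. The condition $|\phi|<2\beta$ is then preserved. Step 2 shows that the remaining conditions defining $\mathcal R$ are preserved as well. ∎

Rescaling the rewards into $[0,1]$ only rescales $\delta_0$, $\eta_0$ and the suboptimality.

### C.3 Proof of Theorem 4.3

Theorem 4.1 shows that (a) implies (b), and (b) clearly implies (c).

**(c) implies (a).** Suppose that $\rho^{\pi,P}(s)$ has a nonzero minor for some $s$. Then $s\ne z$. By continuity, the minor can be formed from exposed kernels $P_0,P_1$ and full-support policies $\pi^1,\pi^2$ with $\pi^j(a_1|z)\ne1/2$.

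Since the minor is nonzero, $s$ is reachable under both kernels. Thus $\Omega_0,\Omega_1>0$ for every weight rule. The ratio $\rho^{\pi,P_0}(s)/\rho^{\pi,P_1}(s)$ takes different values at $\pi^1$ and $\pi^2$, so at one of them it differs from $\Omega_0/\Omega_1$. Taking that policy as $\pi^\dagger$ in Lemma C.1, with $\delta$ small, shows that the rule is not exact.

Now assume that all visitation probabilities are positive.

**(a) implies (d).** Let $\pi$ be feasible but suboptimal, and let $\pi^*$ be optimal. Apply Lemma A.3 to $\pi$ and $\pi^*$ with $h(\pi,P)=d^{\pi,P}(z)$. Every $f_s$ is positive, so $\pi_t\to\pi$ as $t\to0$. For each $i$, a worst-case kernel $P\in\mathcal E$ for $\pi_t$ gives
$$
J_i(\pi_t)\ge(1-t_P)J_i(\pi)+t_PJ_i(\pi^*),\qquad 0<t_P<1.
$$
Hence $\pi_t$ is feasible and strictly better than $\pi$.

**(d) implies (a).** Suppose that product form fails. Use the problem of Lemma C.1 for the weight rule $\omega_s(\pi,P)=d^{\pi,P}(s)$, so that $\Omega_i=\rho^{\pi^\circ,P_i}(s)$. Writing $\rho_i=\rho^{\pi,P_i}$, we have
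$$
\sum_{i=0}^1\frac{L_i(\pi)}{d^{\pi,P_i}(z)}=\varsigma_0k\,\pi(a_1|s)\Big(\frac{\rho_0(s)}{\Omega_0}-\frac{\rho_1(s)}{\Omega_1}\Big)-\tau\sum_{(s',a)\text{ unused}}\big(\rho_0(s')+\rho_1(s')\big)\pi(a|s').
$$
The first parenthesis tends to zero as $\pi\to\pi^\circ$, and the pair $(s,a_1)$ is unused. Near $\pi^\circ$, the right-hand side is therefore negative whenever $\pi$ plays an unused action, and zero otherwise.

A feasible $\pi\ne\pi^\circ$ has $L_1(\pi)\ge J_1(\pi)\ge0$. If it plays no unused action, then $\pi(a_1|z)\ne1/2$, so $L_1(\pi)>0$. In both cases, $J_0(\pi)\le L_0(\pi)<0$ when $\pi$ is near $\pi^\circ$. Thus $\pi^\circ$ is a strict local maximizer with value $0<\mathrm{OPT}$. ∎

### C.4 Proof of Theorem 4.4

If all the stated sets are singletons, then $d^{\pi,P}$ does not depend on $P$. The model is separable, and $\omega^\star=1$ on all reachable states. Weights at other states have no effect, so Theorem 4.1 applies.

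Otherwise, let $\mathcal P_{\tilde s,\tilde a}$ be a non-singleton set with $\tilde s$ reachable under some kernel. We claim that $d^{\bar\pi,P}$ is not constant on $\mathcal E$.

Suppose that it always equals $d$. Applying (1) to the reward $-\mathbf 1\{s=\tilde s\}$ gives $d(\tilde s)>0$. Choose $v$ such that $p\cdot v$ is not constant on $\mathcal P_{\tilde s,\tilde a}$. Let $P,P'\in\mathcal E$ minimize $v$ and $-v$, respectively. Subtracting their flow equations gives
$$
\sum_{s,a}d(s,a)(P'_{s,a}-P_{s,a})\cdot v=0.
$$
All terms are nonnegative and one is positive, which is a contradiction.

Since $\rho$ determines $d$, some $\rho^{\bar\pi,P}(s)$ is not constant on $\mathcal E$. By continuity, we obtain $P_0,P_1,\pi^\dagger$ that satisfy Lemma C.1 with $\Omega_0=\Omega_1=1$. That lemma allows $\eta_t=0$, so it also covers the skipped steps of RRPO. ∎

## Appendix D: Proofs for Section 5

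### D.1 Supporting Lemma

Let $G^{\pi,P}=(I-\gamma P^\pi)^{-1}$ and $Z(\pi,P)=\det(I-\gamma P^\pi)>0$. Let $A_s(\pi,P)$ be column $s$ of the adjugate matrix $Z(\pi,P)G^{\pi,P}$. It is nonzero and nonnegative. Its entries are cofactors that omit row $s$, so it does not depend on $\pi(\cdot|s)$. Moreover,
$$
d^{\pi,P}(s)=(1-\gamma)\,\mu\cdot A_s(\pi,P)/Z(\pi,P).\tag{8}
$$

**Lemma D.1.** Let $\pi$ range over full-support policies.

- **(i)** Suppose that the model has product form and that all states are reachable under $P,P'\in\mathcal E$. Then for every $s$, the ratio
$$
R_s(\pi)=\frac{\mu\cdot A_s(\pi,P)}{\mu\cdot A_s(\pi,P')}
$$
does not depend on $\pi$.
- **(ii)** Suppose that for every $s$, the direction of $A_s(\pi,P)$ does not depend on $\pi$. Then $P_{s,a}$ does not depend on $a$.

*Proof.* (i) The quotient $R_s/R_z=\rho^{\pi,P}(s)/\rho^{\pi,P'}(s)$ is constant, and $R_s$ does not depend on $\pi(\cdot|s)$. Hence $R_z$ does not depend on $\pi(\cdot|s)$ for any $s$. It is therefore constant, and so is every $R_s$.

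(ii) We have $G^{\pi,P}=G^{\bar\pi,P}\operatorname{diag}(f)$ for some vector $f$. Both matrices have row sums $H$, so $G^{\bar\pi,P}f=G^{\bar\pi,P}\mathbf 1$ and $f=\mathbf 1$. Thus $P^\pi=P^{\bar\pi}$ for all full-support $\pi$. ∎

### D.2 Proof of Theorem 5.1

In an uncontrolled model, every kernel in $\mathcal E$ is independent of the action, so the model is separable. Conversely, if all kernels in $\mathcal E$ are independent of the action, then so is $\sigma_{s,a}$, and the model is uncontrolled.

**Part (a).** Suppose that the model is separable, and fix $\pi$. There is a vector $f$ with $d^{\pi,P}(s)=f(s)d^{\bar\pi,P}(s)$ for all $P\in\mathcal E$. Viewing $f$ as a state reward, we get $J_f^P(\bar\pi)=1$ on $\mathcal E$. Applying (1) to $f$ and $-f$ extends this equality to all of $\mathcal P$.

Fix $P\in\mathcal P$ and let $W=G^{\bar\pi,P}f$. Let $P'$ be obtained by replacing one row $P_{s,a}$ with $p\in\mathcal P_{s,a}$. Lemma A.1 gives
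$$
0=J_f^{P'}(\bar\pi)-J_f^P(\bar\pi)=\gamma\,d^{\bar\pi,P'}(s,a)\,(p-P_{s,a})\cdot W.
$$
By reachability and spanning, $W$ is constant. Then $f$ is constant, so $f=\mathbf 1$.

Thus $d^{\pi,P}=d^{\bar\pi,P}$ as state distributions, for all $\pi$ and $P\in\mathcal E$. Comparing (3) for policies that differ at a single state shows that $P_{s,a}$ does not depend on $a$.

**Part (b).** By Lemma D.1(i), product form for a full-support $\mu$ requires
$$
\big(\mu\cdot A_s(\bar\pi,P)\big)\big(\mu\cdot A_s(\pi,P')\big)=\big(\mu\cdot A_s(\bar\pi,P')\big)\big(\mu\cdot A_s(\pi,P)\big)\tag{9}
$$
for all $s$, all full-support $\pi$ and all $P,P'\in\mathcal E$. The set $\mathcal E$ does not depend on $\mu$. A nonzero homogeneous polynomial vanishes only on a null subset of the simplex. It therefore suffices to show that the model is uncontrolled if all equations (9) are polynomial identities in $\mu$.

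Fix $s$. We first show that the direction of $A_s(\bar\pi,P)$ is not constant on $\mathcal E$. Otherwise, a common representative $W\neq0$ satisfies
$$
W(j)=\gamma\sum_a\bar\pi(a|j)\,P_{j,a}\cdot W\qquad\text{for all }j\ne s\text{ and }P\in\mathcal E.
$$
Using kernels that minimize $W$ and $-W$, we see that $p\cdot W$ is constant on each $\mathcal P_{j,a}$ with $j\ne s$. Spanning makes $W$ constant. The displayed equation then gives $W=0$, a contradiction.

Given $P\in\mathcal E$, we can therefore choose $P'$ such that $A_s(\bar\pi,P')$ is not proportional to $A_s(\bar\pi,P)$. Unique factorization of polynomials in (9) forces $A_s(\pi,P)$ to be proportional to $A_s(\bar\pi,P)$ for every $\pi$. Lemma D.1(ii) finishes the proof.

**Part (c).** For translates of one set, any $P,P'\in\mathcal E$ satisfy $P'^{\,\pi}=P^\pi+\mathbf 1w^\top$ for some $w\in\mathcal Z$. Since $G^{\pi,P}\mathbf 1=H\mathbf 1$, the matrix determinant lemma gives
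$$
Z(\pi,P')=Z(\pi,P)\big(1-\gamma w^\top G^{\pi,P}\mathbf 1\big)=Z(\pi,P).
$$
By (8) and Lemma D.1(i), product form makes $d^{\pi,P}(s)/d^{\pi,P'}(s)$ constant over full-support policies. By continuity, the model is separable, and part (a) applies. ∎

### D.3 Proof of Theorem 5.2

*Step 1: First-order expansion.* Let $w_0,w_1$ be points of $U$ exposed by vectors $v_0,v_1$. These vectors are regular for every $\mathcal M_c$. They expose the kernels $P_i^c$ with rows $N_{s,a}^c+cw_i$. The flow equations give
$$
d^{\pi,P_0^c}-d^{\pi,P_1^c}=\gamma c\,(w_0-w_1)^\top G^{\pi,P_1^c}.
$$
For each fixed full-support $\pi$, it follows that
$$
\frac{d^{\pi,P_0^c}(s)}{d^{\pi,P_1^c}(s)}=1+c\gamma H\chi_s(\pi)+o(c),\qquad \chi_s(\pi)=\frac{(w_0-w_1)\cdot A_s(\pi,P^{\rm nom})}{\mu\cdot A_s(\pi,P^{\rm nom})}.\tag{10}
$$

*Step 2: The first-order term varies.* We claim that $\chi_s-\chi_z$ is nonconstant for some $w_0,w_1$ and $s$. Suppose not. Since $\chi_s$ does not depend on $\pi(\cdot|s)$, the argument of Lemma D.1(i) makes every $\chi_s$ constant, for every pair $w_0,w_1$.

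The set $U$ is the closed convex hull of its exposed points, so their differences span $\mathcal Z$. Together with $\mu$, they span $\mathbb R^{\mathcal S}$. The direction of each $A_s(\pi,P^{\rm nom})$ is thus independent of $\pi$. By Lemma D.1(ii), this contradicts the assumption on $P^{\rm nom}$. Fix $w_0,w_1,s$ as claimed.

*Step 3: The gap.* At least one of $\chi_s$ and $\chi_z$ is nonconstant. Fix two full-support policies on which it differs, and which play $a_1$ with different probabilities at the corresponding state. By (10), the minor $D$ in Appendix B.1 has order $c$. Hence $\kappa_{\rm gap}=\Omega(c)$, and $\|u_i\|_\infty\le1$.

*Step 4: The residual error.* Fix full-support policies $\pi^1,\pi^2$ on which $\chi_s-\chi_z$ differs, with $\pi^j(a_1|z)\ne1/2$. By (10), there is $\kappa_1>0$ such that, for small $c$, the values of
$$
\log\big(\rho^{\pi,P_0^c}(s)/\rho^{\pi,P_1^c}(s)\big)
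$$
at these two policies differ by at least $\kappa_1c$. For any weight rule, one of the two policies therefore has $|\log(\xi_0/\xi_1)|\ge\kappa_1c/2$. Use it as $\pi^\dagger$ in Lemma C.1. Then
$$
\frac{|\xi_1-\xi_0|}{\xi_0+\xi_1}\ge\tanh\frac{\kappa_1c}{4},\qquad\qquad \frac{|k|}{\Omega_i}\le\frac1{y\,\rho^{\pi^\dagger,P_i^c}(s)}.
$$
Thus $\kappa_{\rm trap}=\Omega(c)$ and $\|u_i\|_\infty\le B$, with constants that depend on neither $c$ nor the weight rule.

*Step 5: Normalization.* In $\mathcal M_c$, the error term of Lemma A.2 is
$$
e_K=c\max_{w\in U}\big\{HB\|w-w_i\|_1-K(w-w_i)\cdot v_i\big\}.
$$
The maximum does not depend on $c$ and tends to zero as $K\to\infty$. One value of $K$ therefore gives the accuracy required in both constructions for all small $c$. The resulting rewards are bounded uniformly in $c$, so rescaling them into $[0,1]$ loses only a constant factor. ∎
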